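# Global super-linear convergence of cubic regularized proximal Broyden methods, and its failure at DFP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fadili and Ochs proved a global super-linear rate for a cubic regularized proximal SR1 method on convex composite problems whose smooth part is strongly convex with Lipschitz gradient and Hessian. They asked about the BFGS and DFP updates. We determine how far the guarantee of their cubic scheme, which has no line search and no restart, extends in the convex Broyden class. Let $\theta$ be the weight of BFGS in the inverse update. Every $\theta\in(0,1]$ gives the global rate $(N_\theta/N)^{N/2}$ after $N\ge N_\theta$ iterations, with an explicit $N_\theta=O(\theta^{-2})$. For DFP ($\theta=0$), even convergence is lost. On a logistic regression problem with two variables and a quadratic penalty, its iterates circle a level curve forever. This happens for each starting point in an explicit open set, provided the gradient Lipschitz bound that initializes the metric is large enough. With a third variable, all problem constants can be taken exact. The same example shows that the order $\theta^{-2}$ is optimal. In dimension at least two, a non-increasing sequence of weights gives convergence on all problems of the class if and only if $\sum_k\theta_k^2=\infty$.

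## 1 Introduction

Quasi-Newton methods are usually made globally convergent by a line search or a trust region. Wang, Fadili and Ochs [15] showed that, for the symmetric rank-1 (SR1) update, cubic regularization [9] can take their place. Their method minimizes $F=g+f$, where $g$ is convex and $f$ is strongly convex with Lipschitz gradient and Hessian. From any starting point, it reduces the norm of a subgradient by the factor $(C/N^{1/2})^{N/2}$ in $N$ iterations.

Their proof rests on the fact that the SR1 update decreases the trace of the metric. The rank-two updates lack this property, and the conclusion of [15] leaves the following question open:

> *Does the guarantee survive, under the same assumptions and without line search, when SR1 is replaced by BFGS or DFP?*

We answer it for the cubic scheme and for all updates between DFP ($\theta=0$) and BFGS ($\theta=1$).

1. For every $\theta>0$ the answer is yes, with the rate $(N_\theta/N)^{N/2}$ for $N\ge N_\theta$ (Theorem 3.1).
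2. For DFP the answer is no. Consider
$$f(X,Y)=\tfrac12(X^2+Y^2)+\log\cosh X,\qquad g(X,Y)=\tfrac12(X-Y)^2. \tag{1}$$
Started at $(1,0)$ with the metric $LI$ and $L$ large enough, the method does not converge. For the same data, the number of iterations needed for a small fixed accuracy grows exactly like $\theta^{-2}$ as $\theta\downarrow0$ (Theorem 3.5).
3. For non-increasing weights $\theta_k$ and dimension $n\ge2$, the exact condition for global convergence on the whole class is $\sum_k\theta_k^2=\infty$ (Corollary 3.6).

Table 1 places these results among the known ones.

| Update | Problem | Step | Conclusion |
|---|---|---|---|
| DFP [10] | $g=0$ | exact line search | converges |
| Convex class away from DFP [1] | $g=0$ | Wolfe | converges |
| DFP [8] | $g=0$, Hölder Hessian with exponent $<1$ | suitably chosen Wolfe steps | can fail |
| DFP [8] | $g=0$, $n=2$, Lipschitz Hessian | Wolfe | converges |
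| SR1 [15] | Assumption 1 | cubic | $(C/N^{1/2})^{N/2}$ |
| $0<\theta\le1$ (here) | Assumption 1 | cubic | $(N_\theta/N)^{N/2}$ for $N\ge N_\theta$ |
| DFP (here) | $n=2$, $f$ analytic, $g$ quadratic, $L$ large | cubic | can fail |

*Table 1: Global behavior on strongly convex problems.*

The failure comes from the composite structure. When the metric has one very large eigenvalue, the iterates follow a level curve of $F$, while the update sees only the curvature of $f$. To leading order, one revolution multiplies the large eigenvalue by $\exp(2T)$, where $T$ is an integral along the curve that we call its *twist*. The twist vanishes if $g=0$ or if $f$ is quadratic. If it is positive, the steps shrink geometrically from one revolution to the next, and the objective values stall above the minimum.

## 2 Related Works

**Regularized quasi-Newton methods.** Algorithm 1 below is the cubic method of [15] with a different update. We take from that paper the correction that keeps the metric above the averaged Hessian, and the use of the monotonicity of $\partial g$. A multiplicative correction with the same purpose appears in [13]. The follow-up [16] replaces strong convexity by Kurdyka–Łojasiewicz conditions, again for SR1. *We treat the rank-two updates.*

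**Rates for the Broyden class.** Rodomanov and Nesterov [14] proved local non-asymptotic rates for smooth problems and the whole convex Broyden class. Their bounds remain finite as $\theta\downarrow0$. Global rates for BFGS on smooth problems are known with a line search [4, 12], and faster ones with curvature pairs computed from the Hessian and a gradient safeguard [5]. Our upper bound uses the log-determinant potential and the averaging argument of [14], and Lemma 4.1 is a variant of their Lemmas 3.1, 3.2 and 3.5. *The additional ingredient is a global bound on the length of the trajectory, and we show that the resulting order $\theta^{-2}$ cannot be improved.*

**Slow convergence and failure of DFP.** Powell [11] showed that DFP with unit steps can be very slow on a planar quadratic when the metric has a large eigenvalue. This is the regime we exploit. The closest result to ours is due to Liu, Wang, Wen, Yuan and Zhang [8]. They prescribe a DFP trajectory that winds towards a circle and satisfies the Wolfe conditions, and then interpolate a strongly convex function through it. Its Hessian can be Hölder continuous with any given exponent below one. They also prove that, in the plane, a Lipschitz Hessian rules out such a failure. *For the regularized proximal method, we obtain failure with analytic functions fixed in advance, from an open set of starting points, and with no freedom in the step lengths.*

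## 3 Problem Setup and Main Results

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_G^2=u^\top Gu$, and $\preceq$ for the Loewner order. For $x,x'\in\mathbb R^2$, $\det(x,x')$ is the determinant of the matrix with these columns. We use the rotating frame
$$w(\varphi)=(\cos\varphi,\sin\varphi)^\top,\qquad t(\varphi)=(-\sin\varphi,\cos\varphi)^\top,$$
and for a $2\times2$ matrix $A\succ0$ we put
$$\chi(A,\varphi)=\frac{t(\varphi)^\top Aw(\varphi)}{t(\varphi)^\top At(\varphi)}.$$

### 3.2 Problem setup

We minimize $F=g+f$ over $\mathbb R^n$ under the hypotheses of [15].

**Assumption 1.** The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. The function $f$ is twice differentiable, $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and $\nabla^2f$ is $L_H$-Lipschitz with $L_H>0$.

Let $x_*$ be the minimizer. A starting point is any $x_0$ with $\partial F(x_0)\neq\emptyset$, and $F'(x_0)$ is any element of $\partial F(x_0)$. We set
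$$\varkappa=\frac L\mu,\qquad C_0=\sqrt{\frac{2(F(x_0)-\min F)}{\mu}},\qquad M=\frac{L_HC_0}{\mu}.$$
By strong convexity, every $z\in\partial F(x)$ satisfies
$$2\mu\,(F(x)-\min F)\le\|z\|^2. \tag{2}$$

The lower bounds are proved in the following subclass.

**Assumption 2.** We have $n=2$, and $g$ is finite and twice differentiable with a locally Lipschitz Hessian.

Under both assumptions, let $\ell>\min F$ and let $\xi_\ell(\varphi)$ be the maximizer of $w(\varphi)^\top x$ over $\{F\le\ell\}$. It is the unique point at which $F=\ell$ and $\nabla F$ is a positive multiple of $w(\varphi)$. By uniqueness and compactness, it is continuous in $(\ell,\varphi)$. The *twist* of the level $\ell$ is
$$T(\ell)=\int_0^{2\pi}\chi\big(\nabla^2f(\xi_\ell(\varphi)),\varphi\big)\,d\varphi .$$

### 3.3 Algorithm and main results

Let $A,G\succ0$ and $u\ne0$. Put
$$y=Au,\quad H=G^{-1},\quad a=u^\top Gu,\quad b=u^\top y,\quad d=y^\top Hy,\quad P=I-uy^\top/b.$$
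The inverse DFP and BFGS updates are
$$H^{\rm DFP}=H-\frac{Hyy^\top H}{d}+\frac{uu^\top}{b},\qquad H^{\rm BFGS}=PHP^\top+\frac{uu^\top}{b}.$$
The convex Broyden class, parametrized as in [2], is
$$\mathrm{Br}_\theta(A,G,u)=\big((1-\theta)H^{\rm DFP}+\theta H^{\rm BFGS}\big)^{-1},\qquad\theta\in[0,1].$$

---

**Algorithm 1: Cubic Broyden PQN**

**Require:** $x_0$, $G_0=LI$, $r_{-1}=0$, and weights $1\ge\theta_0\ge\theta_1\ge\dots\ge0$.

**For** $k=0,1,\dots$:

1. Compute
$$x_{k+1}=\operatorname*{argmin}_x\ g(x)+\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\|x-x_k\|^2_{G_k+L_Hr_{k-1}I}+\tfrac{L_H}{3}\|x-x_k\|^3 .$$
2. Put $u_k=x_{k+1}-x_k$, $r_k=\|u_k\|$, $\lambda_k=L_H(r_{k-1}+r_k)$ and $\tilde G_k=G_k+\lambda_kI$. If $u_k=0$, stop.
3. Put $F'(x_{k+1})=\nabla f(x_{k+1})-\nabla f(x_k)-\tilde G_ku_k$.
4. With $J_k=\int_0^1\nabla^2f(x_k+\tau u_k)\,d\tau$, put $G_{k+1}=\mathrm{Br}_{\theta_k}(J_k,\tilde G_k,u_k)$.

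---

Only gradients are evaluated, since Step 4 needs $J_k$ only through $J_ku_k=\nabla f(x_{k+1})-\nabla f(x_k)$. If the method stops at iteration $k$, then $x_k=x_*$, and we set $x_N=x_*$ and $F'(x_N)=0$ for $N>k$.

**Theorem 3.1 (Upper bound).** *Let Assumption 1 hold and let $x_0$ be any starting point.*

*(i) If $\theta_k\equiv\theta\in(0,1]$, then for all positive integers $N\ge N_\theta$,*
$$\|F'(x_N)\|\le\Big(\frac{N_\theta}{N}\Big)^{N/2}\|F'(x_0)\|,\qquad N_\theta:=\frac{32\,n(\log\varkappa+2M)}{\theta}+\frac{320\,n^2M^2}{\theta^2}.$$

*(ii) If the non-increasing weights satisfy $\sum_k\theta_k^2=\infty$, then $x_k\to x_*$.*

*Proof.* See Section 4.2. ∎

**Remark 3.2.** The SR1 bound of [15] becomes informative after $n^2(\varkappa+2M)^2$ iterations, and its base decays like $N^{-1/2}$. For BFGS, the bound above becomes informative after $O(n\log\varkappa+nM+n^2M^2)$ iterations, and its base decays like $N^{-1}$.

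In the next theorem $f$, $g$, $L_H$ and $x_0$ are fixed while $L$ varies. Assumption 1 remains true when $L$ is increased.

**Theorem 3.3 (Lower bound).** *Let Assumptions 1 and 2 hold, and let $\ell_0=\min_{\tau\in\mathbb R}F(x_0-\tau\nabla F(x_0))$. Suppose that*
$$\det\big(\nabla F(x_0),\,x_0-x_*\big)>0\qquad\text{and}\qquad T(\ell_0)>0. \tag{3}$$
*For every $\varepsilon\in(0,\ell_0-\min F)$ there is $c_*>0$, and for every integer $K\ge0$ there is then $L_0$, with the following property. For all $L\ge L_0$ and all non-increasing weights,*
$$F(x_N)\ge\ell_0-\varepsilon\qquad\text{whenever}\qquad\sum_{K\le k<N}\theta_k^2\le c_* .$$
*If $\theta_k\equiv0$, the set of cluster points of $(x_k)$ is a whole level curve $\{F=\ell_\infty\}$, with $|\ell_\infty-\ell_0|\le\varepsilon$.*

*Proof.* See Section 4.3. ∎

**Remark 3.4.** The first condition in (3) says that the steepest descent line passes $x_*$ counterclockwise. In particular, it implies $\ell_0>\min F$.

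The twist vanishes in two cases. If $\nabla^2f\equiv A$, its integrand is the derivative of $-\frac12\log(t^\top At)$. If $g=0$, write $\nabla f(\xi_\ell)=pw$. The curve $\xi_\ell$ is differentiable by the implicit function theorem, and $\xi_\ell'$ is parallel to $t$. Differentiation gives $\nabla^2f\,\xi_\ell'=p'w+pt$, so the integrand is $(\log p)'$.

For problem (1), the twist is positive on every level. This gives the following result.

**Theorem 3.5 (Failure of DFP and sharpness of $\theta^{-2}$).** *Let $f$ and $g$ be given by (1), with $\mu=1$ and any fixed $L_H\ge4/(3\sqrt3)$. Let $x_0=(X_0,Y_0)$ satisfy*
$$X_0^2-Y_0^2+Y_0\tanh X_0>0. \tag{4}$$
*Then $\ell_0>0$, and the following statements hold for every sufficiently large $L$.*

*(i) If $\theta_k\equiv0$, then $\|F'(x_N)\|\ge\sqrt{\ell_0}$ for all $N$, and the cluster points of $(x_k)$ form a level curve of $F$.*

*(ii) Fix $\epsilon\in(0,\sqrt{\ell_0})$. If $\theta_k\equiv\theta\in(0,1]$, the first $N$ with $\|F'(x_N)\|\le\epsilon$ lies between $c\,\theta^{-2}$ and $C\theta^{-2}$, where $c,C>0$ do not depend on $\theta$.*

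*Proof.* See Section 5. ∎

The open set (4) contains all points with $|Y_0|<|X_0|/2$, and hence points arbitrarily close to the minimizer $0$. The threshold for $L$ depends on $x_0$, and we do not compute it.

**Corollary 3.6.** *Let $n\ge2$ and let $(\theta_k)\subset[0,1]$ be non-increasing. Algorithm 1 converges to $x_*$ for all data satisfying Assumption 1 and all starting points if and only if $\sum_k\theta_k^2=\infty$. For $n\ge3$, this remains true when $\mu$, $L$ and $L_H$ are required to be the best constants of $f$.*

*Proof.* See Section 5. ∎

**Remark 3.7.** Backtracking does not repair DFP. By (8) below, every step already passes the sufficient decrease test of proximal Newton-type methods [6] with parameter $1/2$.

The trace restart that [15] uses with gradient regularization does restore convergence. Suppose that $G_{k+1}$ is reset to $LI$ whenever its trace exceeds $n\bar\kappa$, where $\bar\kappa\ge L$. Lemma 4.2 remains valid, and $\|\tilde G_k\|\le n\bar\kappa+2L_HC_0$. By (2), (6) and (8),
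$$\mu\big(F(x_{k+1})-\min F\big)\le\|\tilde G_k\|\big(F(x_k)-F(x_{k+1})\big),$$
so the convergence is at least linear.

## 4 Convergence Analysis

### 4.1 Preliminaries

We use the following classical identities (see [2, 7]):
$$\begin{gathered}G^{\rm DFP}:=(H^{\rm DFP})^{-1}=P^\top GP+\frac{yy^\top}{b},\qquad G^{\rm BFGS}:=(H^{\rm BFGS})^{-1}=G-\frac{Guu^\top G}{a}+\frac{yy^\top}{b},\\ H^{\rm BFGS}-H^{\rm DFP}=d\Big(\frac ub-\frac{Hy}d\Big)\Big(\frac ub-\frac{Hy}d\Big)^{\!\top},\qquad \frac{\det H^{\rm DFP}}{\det H}=\frac bd,\qquad\frac{\det H^{\rm BFGS}}{\det H}=\frac ab.\end{gathered}\tag{5}$$

**Lemma 4.1.** *Let $0\prec A\preceq G\preceq\rho A$, $u\ne0$, $G_+=\mathrm{Br}_\theta(A,G,u)$ and $\nu=(a-b)/b$. Then:*

*(a) $G_+u=Au$ and $A\preceq G_+\preceq\rho A$;*

*(b) $\det G\ge(1+\theta\nu)\det G_+$;*

*(c) $\|(G-A)u\|^2_{G_+^{-1}}\le2\nu a$.*

*Proof.* Both inverse updates map $y$ to $u$, and (5) gives $G^{\rm BFGS}\preceq G_+\preceq G^{\rm DFP}$. For every $x$,
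$$x^\top G^{\rm BFGS}x=\min_\tau\|x-\tau u\|_G^2+\frac{(y^\top x)^2}{b}\ge\min_\tau\|x-\tau u\|_A^2+\frac{(y^\top x)^2}{b}=x^\top Ax .$$
Since $\rho\ge1$, we also have $G^{\rm DFP}\preceq\rho(P^\top AP+yy^\top/b)=\rho A$. This proves (a).

The determinant is affine along rank-one directions, so $\det G/\det G_+=(1-\theta)b/d+\theta a/b$. Since $d\le y^\top A^{-1}y=b$, (b) follows.

For $z=(G-A)u$ we have $P^\top z=Gu-(a/b)y$. Therefore
$$z^\top G_+^{-1}z\le z^\top H^{\rm BFGS}z=a\Big(\frac{ad}{b^2}-1\Big)+\frac{(a-b)^2}{b}\le2\nu a .\qquad∎$$

From now on we consider only iterations before termination, and write
$$E_k=\tilde G_k-J_k,\qquad a_k=u_k^\top\tilde G_ku_k,\qquad b_k=u_k^\top J_ku_k,\qquad\nu_k=(a_k-b_k)/b_k .$$
The optimality condition of Step 1 is $v_{k+1}:=-\nabla f(x_k)-\tilde G_ku_k\in\partial g(x_{k+1})$. Hence
$$F'(x_{k+1})=-E_ku_k=\nabla f(x_{k+1})+v_{k+1}\in\partial F(x_{k+1}). \tag{6}$$
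Moreover, $\|J_{k+1}-J_k\|\le L_H\int_0^1\|\tau u_{k+1}+(1-\tau)u_k\|\,d\tau\le\lambda_{k+1}/2$. Thus
$$E_{k+1}=(G_{k+1}-J_k)+D_{k+1},\qquad\tfrac12\lambda_{k+1}I\preceq D_{k+1}\preceq\tfrac32\lambda_{k+1}I, \tag{7}$$
where $D_{k+1}=\lambda_{k+1}I+J_k-J_{k+1}$.

**Lemma 4.2.** *The algorithm is well defined, $E_k\succeq\frac12\lambda_kI$ and $G_{k+1}\succeq J_k\succeq\mu I$. With $\Delta_k=\langle\nabla f(x_k),u_k\rangle+g(x_{k+1})-g(x_k)$, we have*
$$F(x_{k+1})-F(x_k)\le\tfrac12\Delta_k\le-\tfrac12a_k. \tag{8}$$
*In particular, $\mu\sum_kr_k^2\le\sum_ka_k\le\mu C_0^2$.*

*Proof.* We have $E_0\succeq\lambda_0I$. If $E_k\succeq0$, then $G_{k+1}\succeq J_k$ by Lemma 4.1(a). The next subproblem is then strongly convex, and (7) continues the induction.

It follows that $a_k-b_k\ge\frac12L_Hr_k^3$. By Taylor's formula and $\int_0^1(\frac12-\tau)^2d\tau=\frac1{12}$,
$$f(x_{k+1})-f(x_k)-\langle\nabla f(x_k),u_k\rangle=\frac{b_k}2+\int_0^1\big(\tfrac12-\tau\big)u_k^\top\nabla^2f(x_k+\tau u_k)u_k\,d\tau\le\frac{b_k}2+\frac{L_Hr_k^3}{12}\le\frac{a_k}2 .$$
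The subgradient inequality for $v_{k+1}$ gives $\Delta_k\le-a_k$. These two bounds prove (8), and summing (8) gives the last claim. ∎

### 4.2 Analysis of the upper bound

Let
$$W_N=n\Big(\log\varkappa+\frac1\mu\sum_{k<N}\lambda_k\Big)\le n\log\varkappa+\frac{2nL_H}{\mu}\sum_{k<N}r_k. \tag{9}$$

**Lemma 4.3.** *We have $a_0\le\|F'(x_0)\|^2/L$, $a_{k+1}\le2\nu_ka_k$, and $\sum_{k<N}\log(1+\theta_k\nu_k)\le W_N$.*

*Proof.* Put $v_0=F'(x_0)-\nabla f(x_0)$. Monotonicity of $\partial g$ gives
$$0\le u_k^\top(v_{k+1}-v_k)=-a_k-u_k^\top F'(x_k).$$
By the Cauchy–Schwarz inequality, $a_k\le\|F'(x_k)\|^2_{\tilde G_k^{-1}}\le\|F'(x_k)\|^2_{G_k^{-1}}$. The first two claims now follow from $G_0=LI$, (6) and Lemma 4.1(c).

For the third, Lemma 4.1(b) and $G_k\succeq\mu I$ give
$$(1+\theta_k\nu_k)\det G_{k+1}\le\det\tilde G_k\le(1+\lambda_k/\mu)^n\det G_k .$$
Take logarithms, sum, and use $\det G_0=L^n$ and $\det G_N\ge\mu^n$. ∎

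**Lemma 4.4.** *If $N\ge1$, $\theta_{N-1}>0$ and $W_N\le N$, then*
$$\|F'(x_N)\|\le\Big(\frac{16W_N}{\theta_{N-1}N}\Big)^{N/2}\|F'(x_0)\|.$$

*Proof.* We have $\tilde G_0\preceq\varkappa(1+\lambda_0/\mu)J_0$. If $\tilde G_k\preceq\rho J_k$, then Lemma 4.1(a) gives
$$\tilde G_{k+1}\preceq\rho J_k+\lambda_{k+1}I\preceq\rho\Big(1+\frac{3\lambda_{k+1}}{2\mu}\Big)J_{k+1}.$$
Hence $\|\tilde G_{N-1}\|\le L\exp(3W_N/2)\le L\exp(3N/2)$. By (6) and Lemma 4.3,
$$\|F'(x_N)\|^2\le\|E_{N-1}\|(a_{N-1}-b_{N-1})\le\|\tilde G_{N-1}\|\,\nu_{N-1}a_{N-1}\le\exp(3N/2)\,\|F'(x_0)\|^2\prod_{k<N}2\nu_k .$$
Jensen's inequality for $\tau\mapsto\log(1+\exp\tau)$ and Lemma 4.3 give
$$\Big(\prod_{k<N}\theta_k\nu_k\Big)^{1/N}\le\exp(W_N/N)-1\le(\mathrm e-1)\frac{W_N}N .$$
To conclude, use $\theta_k\ge\theta_{N-1}$ and $2\mathrm e^{3/2}(\mathrm e-1)<16$. ∎

**Proof of Theorem 3.1.** (i) Put $\pi_k=\min\{2\nu_k,1\}$. By concavity,
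$$\log(1+\theta\nu_k)\ge\theta\log(1+\nu_k)\ge\theta\pi_k\log\tfrac32\ge\tfrac25\theta\pi_k .$$
Thus $\sum_{k<N}\pi_k\le5W_N/(2\theta)$. Lemma 4.3 also gives $\mu r_{k+1}^2\le a_{k+1}\le\pi_k(a_k+a_{k+1})$. The Cauchy–Schwarz inequality and Lemma 4.2 now bound the length of the trajectory:
$$\sum_{k<N}r_k\le C_0+\Big(\sum_{k<N-1}\pi_k\Big)^{1/2}\Big(\sum_{k<N-1}\frac{a_k+a_{k+1}}{\mu}\Big)^{1/2}\le C_0\Big(1+\sqrt{5W_N/\theta}\Big).$$
We insert this in (9) and apply Young's inequality:
$$W_N\le n(\log\varkappa+2M)+\tfrac12W_N+10n^2M^2/\theta .$$
Therefore $W_N\le\theta N_\theta/16$ for all $N$, and Lemma 4.4 applies when $N\ge N_\theta$.

(ii) We may assume that the method does not stop. Hardy's inequality [3, Theorem 326] states that $\sum_{N\ge1}\big(\frac1N\sum_{k<N}r_k\big)^2\le4\sum_kr_k^2$. With (9) and Lemma 4.2, it shows that $(W_N/N)$ is square summable. Since $(\theta_{N-1})$ is not, $W_N/N\le\theta_{N-1}/32$ for infinitely many $N$. For these $N$, Lemma 4.4 gives $\|F'(x_N)\|\le2^{-N/2}\|F'(x_0)\|$. By (2) and (8), $F(x_k)\downarrow\min F$, and hence $x_k\to x_*$. ∎

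### 4.3 Analysis of the lower bound

Let the hypotheses of Theorem 3.3 hold. In this subsection, the positive constants $c$, $C$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on $f$, $g$, $\mu$, $L_H$ and $x_0$. **They do not depend on $L$, on the weights, or on $k$.**

All iterates lie in the compact convex set $\{F\le F(x_0)\}$. On this set $\nabla F$, $\nabla^2f$ and $\nabla^2F$ are bounded and Lipschitz. Also $r_k\le C_0$.

Write $z_k=\nabla F(x_k)$. If $z_k\ne0$, then $u_k\ne0$, so $E_k\succ0$ and $z_{k+1}\ne0$. The method therefore never stops. Choose angles $\varphi_k$ such that
$$u_k=r_kt_k,\qquad t_k=t(\varphi_k),\qquad w_k=w(\varphi_k),\qquad\delta_k:=\varphi_{k+1}-\varphi_k\in(-\pi,\pi].$$
Define $p_k$, $s_k$, $\alpha_k$, $\beta_k$, $q_k$ and $\sigma_k$ by
$$z_{k+1}=p_kw_k-s_kt_k,\qquad u_{k+1}=\alpha_kt_k-\beta_kw_k,\qquad q_k=t_k^\top\nabla^2F(x_{k+1})t_k,\qquad\sigma_k=w_k^\top G_{k+1}^{-1}w_k .$$
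Then $\alpha_k=r_{k+1}\cos\delta_k$ and $\beta_k=r_{k+1}\sin\delta_k$. By (6) and Lemma 4.2,
$$s_k=u_k^\top E_ku_k/r_k\ge\tfrac12L_Hr_k^2>0. \tag{10}$$

The symmetric matrix $G_{k+1}-J_k$ annihilates $t_k$, so it equals $e_kw_kw_k^\top$ for some $e_k\ge0$. Inverting $G_{k+1}$ in the basis $(t_k,w_k)$ gives
$$\frac1{\sigma_k}=e_k+\frac{\det J_k}{t_k^\top J_kt_k}=e_k+O(1). \tag{11}$$

The first lemma describes an arbitrary iteration in these variables.

**Lemma 4.5.** *Let $k\ge0$ and $\chi_k=\chi(J_{k+1},\varphi_{k+1})$. There is $\tilde q_k\in[\mu,C]$ with $\tilde q_k=q_k+O(r_k+r_{k+1})$ such that*
$$\beta_k=\sigma_k\big(p_k+O(r_{k+1})\big),\qquad\tilde q_k\alpha_k=s_k+O(\sigma_k), \tag{12}$$
$$s_{k+1}r_{k+1}=e_k\beta_k^2+u_{k+1}^\top D_{k+1}u_{k+1}. \tag{13}$$
*Moreover, $\sigma_0\le1/L$, and $\sigma_{k+1}=(1-\theta_{k+1})\sigma^{\rm DFP}+\theta_{k+1}\sigma^{\rm BFGS}$ for numbers satisfying*
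$$\frac{\sigma_k}{\sigma^{\rm DFP}}=(\cos\delta_k+\chi_k\sin\delta_k)^2+O(\sigma_k),\qquad0<\sigma^{\rm DFP}\le\sigma^{\rm BFGS}\le2\sigma_k+\frac{2\delta_k^2}{\mu}. \tag{14}$$

*Proof.* By (7), $E_{k+1}=e_kw_kw_k^\top+D_{k+1}$. With (10), this gives (13).

Put $B=D_{k+1}+\int_0^1\nabla^2F(x_{k+1}+\tau u_{k+1})\,d\tau$, so that $\mu I\preceq B\preceq CI$. The equation $z_{k+2}=-E_{k+1}u_{k+1}$ becomes $(e_kw_kw_k^\top+B)u_{k+1}=-z_{k+1}$. Its two components are
$$e_k\beta_k=p_k+w_k^\top Bu_{k+1},\qquad(t_k^\top Bt_k)\,\alpha_k=s_k+(t_k^\top Bw_k)\,\beta_k .$$
By (11), the first component gives the first part of (12). In particular $\beta_k=O(\sigma_k)$. The second component then gives the rest of (12), with $\tilde q_k=t_k^\top Bt_k$.

Now consider the update of $\tilde G_{k+1}$ along $u_{k+1}$. Define $\sigma^{\rm DFP}=w_{k+1}^\top H^{\rm DFP}w_{k+1}$, and $\sigma^{\rm BFGS}$ likewise. They are ordered by (5). Since $w_{k+1}\perp u_{k+1}$, we have $P^\top w_{k+1}=w_{k+1}$, and therefore
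$$\sigma^{\rm BFGS}=w_{k+1}^\top\tilde G_{k+1}^{-1}w_{k+1}\le\|\cos\delta_k\,w_k+\sin\delta_k\,t_k\|^2_{G_{k+1}^{-1}}\le2\sigma_k+2\delta_k^2/\mu .$$
The same reasoning for the first update gives $\sigma_0\le w_0^\top\tilde G_0^{-1}w_0\le1/L$.

Finally, write $G^{\rm DFP}-J_{k+1}=e^{\rm DFP}w_{k+1}w_{k+1}^\top$, and let $\zeta=w_{k+1}-\chi_kt_{k+1}$. This vector is bounded and orthogonal to $y=J_{k+1}u_{k+1}$, so $P\zeta=\zeta$. By (5),
$$e^{\rm DFP}=\zeta^\top(G^{\rm DFP}-J_{k+1})\zeta=\zeta^\top E_{k+1}\zeta=e_k(w_k^\top\zeta)^2+O(1).$$
Here $w_k^\top\zeta=\cos\delta_k+\chi_k\sin\delta_k$. As in (11), $1/\sigma^{\rm DFP}=e^{\rm DFP}+O(1)$. This proves (14). ∎

We next introduce
$$\omega_k=\frac{\|z_{k+1}\|^2q_k\sigma_k}{s_k},\qquad m_k=r_k+s_k+\omega_k .$$
An index $k$ is called *$\eta$-good* if
$$m_k\le\eta,\qquad|F(x_{k+1})-\ell_0|\le\eta,\qquad p_k>0 .$$
For small $\eta$, the step $u_k$ is then short, counterclockwise and nearly tangent to a level curve. A large initial metric brings the method into this state.

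**Lemma 4.6.** *For every $\eta>0$ and $K\ge0$ there is $L_0$ such that every run with $L\ge L_0$ has an $\eta$-good index $k_0\ge K$, whatever its weights.*

*Proof.* Take any sequence of runs with $L\to\infty$. It suffices to show that all but finitely many of them have such an index. Limits below refer to this sequence, with $k$ fixed.

Write $-z_0/\|z_0\|=\bar t=t(\bar\varphi)$ and $\bar w=w(\bar\varphi)$. Let $\bar x$ minimize $F$ on the line $x_0+\mathbb R\bar t$. Then $F(\bar x)=\ell_0$ and $\nabla F(\bar x)=\bar p\,\bar w$ for some $\bar p$. By (3),
$$\bar w^\top(\bar x-x_*)=\det(x_0-x_*,\bar t\,)>0.$$
Since $\nabla F(\bar x)^\top(\bar x-x_*)>0$, we get $\bar p>0$.

We claim that, for every $k$,
$$\sigma_k\to0,\qquad t_k\to\bar t,\qquad\liminf s_k>0 .$$
The vector $(L+\lambda_0)u_0=-\nabla f(x_0)-\nabla g(x_1)$ is bounded. Hence $u_0\to0$, $t_0\to\bar t$ and $s_0\to\|z_0\|$. Also $\sigma_0\le1/L$, so the claim holds for $k=0$. If it holds for $k$, then (12) gives $\beta_k\to0$ and $\liminf\alpha_k>0$. Thus $\delta_k\to0$ and $\liminf r_{k+1}>0$. The claim for $k+1$ follows from (14) and (10).

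The claim and (12) show that $\omega_k\to0$ and $s_k\le Cr_{k+1}+o(1)$. The claim also shows that $x_{k+1}$ is at distance $o(1)$ from its projection $x'$ onto the line. By strong convexity on the line,
$$\mu\|x'-\bar x\|\le|\bar t^{\,\top}\nabla F(x')|\le s_k+o(1).$$
Altogether,
$$m_k+\|x_{k+1}-\bar x\|\le C(r_k+r_{k+1})+o(1).$$

Since $\sum_k(r_k+r_{k+1})^2\le4C_0^2$, for every integer $K'\ge1$ each run has an index $k_0\in[K,K+K')$ with $r_{k_0}+r_{k_0+1}\le2C_0/\sqrt{K'}$. Fix $K'$ large enough. Only finitely many indices are involved, so the $o(1)$ terms are uniform. Because $F(\bar x)=\ell_0$ and $\bar p>0$, the index $k_0$ is $\eta$-good in all but finitely many runs. ∎

In the next two lemmas we drop the index $k$ and write $+$ for $k+1$. The first shows that an iteration nearly exchanges $s$ and $\omega$, with a loss caused by the regularization.

**Lemma 4.7.** *There is $\eta_0\in(0,1]$ such that every $\eta_0$-good index $k$ satisfies $p\ge c$, $p_+>0$ and*
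$$\sigma\asymp s\omega,\qquad r_+\asymp s,\qquad\delta\asymp\omega,\qquad F(x_{k+1})-F(x_{k+2})\le Cm^2, \tag{15}$$
$$\sigma_+=\sigma\big(1-2\chi\delta+O(m^2)\big)+O(\theta\omega m), \tag{16}$$
$$\frac\omega2\le s_+\le\omega+Cm^2,\qquad\omega_+\le s-\frac{c\,s^3}{\omega+s^2}+C(m^2+\theta^2). \tag{17}$$

*Proof.* We decrease $\eta_0$ finitely many times. By (2), $\|z_{k+1}\|\ge c$. Hence $p=\|z_{k+1}\|(1+O(m^2))\ge c$ and $\sigma\asymp s\omega$.

From (12) we first obtain $\beta=O(s\omega)$ and $\tilde q\alpha=s(1+O(\omega))$, so $r_+\asymp s$. A second use of (12) gives
$$\beta=\sigma p\,(1+O(m)),\qquad\alpha=\frac sq(1+O(m)).$$
Both numbers are positive, and $\tan\delta=\beta/\alpha\asymp\omega$. Therefore $\delta\asymp\omega$ and $r_+=(s/q)(1+O(m))$. By convexity,
$$F(x_{k+1})-F(x_{k+2})\le-z_{k+1}^\top u_{k+1}=s\alpha+p\beta\le Cm^2.$$
This proves (15). The point and the frame both move by $O(m)$, so
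$$p_+=p+O(m)>0,\qquad\|z_{k+2}\|^2q_+=\|z_{k+1}\|^2q\,(1+O(m)). \tag{18}$$

By (14), $\sigma^{\rm DFP}=\sigma(1-2\chi\delta+O(m^2))$ and $0<\sigma^{\rm DFP}\le\sigma^{\rm BFGS}\le C\omega m$. Since $\theta_+\le\theta$, (16) follows.

By (11), $e\beta^2=\sigma p^2(1+O(m))$. We divide (13) by $r_+$ and use (7):
$$s_+=\omega(1+O(m))+R,\qquad cs^2\le R\le Cm^2 .$$
This proves the bounds on $s_+$ in (17). It also gives $s_+\ge(1-Cm)(\omega+cs^2)$, where we may take $c\le1$. By (16) and (18),
$$\omega_+s_+=\|z_{k+2}\|^2q_+\sigma_+\le s\omega(1+Cm)+C\theta\omega m .$$
Consequently,
$$\omega_+\le\frac{s\omega}{\omega+cs^2}+Cm^2+C\theta m=s-\frac{cs^3}{\omega+cs^2}+Cm^2+C\theta m,$$
which implies the last inequality in (17). ∎

The loss in (17) is effective when $s$ is much larger than $\omega$. The twist takes care of the other case. We combine the two effects in one potential.

**Lemma 4.8.** *There are constants $\eta_1\in(0,\eta_0]$ and $\Gamma\ge1$, and for each run real numbers $\Psi_k$, such that every $\eta_1$-good index $k$ satisfies*
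$$0\le\Psi\le\Gamma(m+\theta),\qquad0\le\Psi_+\le\Psi-m^2+\Gamma\theta^2,$$
$$m_+\le\Gamma(\Psi+\Psi_+),\qquad F(x_{k+1})-F(x_{k+2})\le\Gamma m^2 .$$

*Proof.* *Step 1: the effect of the twist.* Let $\bar\chi(\varphi)=\chi(\nabla^2f(\xi_{\ell_0}(\varphi)),\varphi)$, and let $\gamma=T(\ell_0)/(2\pi)>0$ be its mean. The function
$$\psi(\varphi)=2\int_0^\varphi(\bar\chi(\tau)-\gamma)\,d\tau$$
is periodic, hence bounded. Put $\hat\sigma_k=\sigma_k\exp\psi(\varphi_k)$.

At an $\eta_1$-good index,
$$x_{k+1}=\xi_{F(x_{k+1})}\big(\varphi_k-\arctan(s/p)\big). \tag{19}$$
Moreover, $J_{k+1}=\nabla^2f(x_{k+1})+O(\eta_1)$ and $0<\delta\le C\eta_1$. By uniform continuity, we can choose $\eta_1$ so small that $|\chi_k-\bar\chi(\varphi)|\le\gamma/2$ for all $\varphi\in[\varphi_k,\varphi_{k+1}]$. Then $\psi(\varphi_{k+1})-\psi(\varphi_k)\le(2\chi_k-\gamma)\delta$. With (15) and (16), this gives
$$\hat\sigma_+\le\hat\sigma(1-\gamma\delta+Cm^2)+C\theta m^2\le\hat\sigma-c\,s\omega^2+Cm^2(\hat\sigma+\theta). \tag{20}$$

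*Step 2: combining the two effects.* Let $\Lambda\ge1$, and require $\eta_1\le\Lambda^{-3}$. The constants in this step do not depend on $\Lambda$. Define
$$h_k=\sqrt{\hat\sigma_k+\Lambda^6\theta_k^2},\qquad U_k=s_k+\omega_k+\Lambda^3h_k .$$
Since $\theta_+\le\theta$,
$$h_+-h\le\frac{h_+^2-h^2}{2h}\le\frac{\hat\sigma_+-\hat\sigma}{2h}.$$
We also have $\hat\sigma/h\le\sqrt{\hat\sigma}\le Cm\le C\Lambda^{-3}$ and $\theta/h\le\Lambda^{-3}$. Thus (17) and (20) yield
$$U_+-U\le-cZ+C(m^2+\theta^2),\qquad Z:=\frac{s^3}{\omega+s^2}+\frac{\Lambda^3s\omega^2}{h}.$$

We claim that $Z\ge c\Lambda(s^2-\Lambda^6\theta^2)$. There are three cases.

1. If $s\le\Lambda^3\theta$, the right side is not positive.
2. If $\omega\le s/\Lambda$, then $\omega+s^2\le2s/\Lambda$. The first term of $Z$ is at least $\Lambda s^2/2$.
3. Otherwise $\Lambda^3\theta<s<\Lambda\omega$, so $h\le C\sqrt{s\omega}+s\le C\sqrt{\Lambda s\omega}$. The second term of $Z$ is at least $c\Lambda^{5/2}s^{1/2}\omega^{3/2}\ge c\Lambda s^2$.

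Hence there are $c_1,C_1>0$, independent of $\Lambda$, such that
$$U_+-U\le-c_1\Lambda s^2+C_1(r^2+s^2+\omega^2)+C_1\Lambda^7\theta^2,\qquad r_+^2\le C_1s^2 .$$

*Step 3: absorbing the quadratic terms.* Put $C_2=C_1+3$ and
$$\Psi_k=U_k+C_2r_k^2-4C_2s_k^2 .$$
Since $4s_+^2\ge\omega^2$ by (17),
$$\Psi_+-\Psi\le-3r^2-3\omega^2+(C_1+C_1C_2+4C_2-c_1\Lambda)s^2+C_1\Lambda^7\theta^2 .$$
Fix $\Lambda$ so that the coefficient of $s^2$ is at most $-3$. Then $\Psi_+\le\Psi-m^2+C_1\Lambda^7\theta^2$.

Now fix $\eta_1$ subject to the earlier requirements, and so small that $s,s_+\le1/(8C_2)$. Then $\Psi\ge(s+\omega)/2$ and $\Psi_+\ge(s_++\omega_+)/2$. With $r_+\le Cs$, this gives $m_+\le C(\Psi+\Psi_+)$. The upper bound on $\Psi$ follows from $h\le Cm+\Lambda^3\theta$. The bound on the decrease of $F$ is part of (15). ∎

**Proof of Theorem 3.3.** Put
$$\eta=\min\{\varepsilon,\eta_1\},\qquad\eta'=\frac{\eta}{8\Gamma^2},\qquad c_*=(\eta')^2 .$$
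Take $L_0$ from Lemma 4.6, applied to $\eta'$ and $K$. Let $L\ge L_0$, let $k_0\ge K$ be $\eta'$-good, and let $N$ satisfy $\sum_{K\le k<N}\theta_k^2\le c_*$.

If $N\le k_0+1$, then $F(x_N)\ge F(x_{k_0+1})\ge\ell_0-\varepsilon$.

Otherwise $\theta_{k_0}\le\eta'$, so $\Psi_{k_0}\le2\Gamma\eta'$. Suppose that the indices $k_0,\dots,k$ are $\eta$-good, with $k\le N-2$. Summing the inequality of Lemma 4.8 gives
$$\Psi_j+\sum_{k_0\le i<j}m_i^2\le2\Gamma\eta'+\Gamma c_*\le3\Gamma\eta'\qquad(k_0\le j\le k+1). \tag{21}$$
The numbers $\Psi_j$ in (21) are non-negative. Therefore
$$m_{k+1}\le6\Gamma^2\eta'\le\eta,\qquad|F(x_{k+2})-\ell_0|\le\eta'+3\Gamma^2\eta'\le\eta .$$
Since $p_{k+1}>0$ by Lemma 4.7, the index $k+1$ is $\eta$-good. By induction, so is $N-1$. Hence $F(x_N)\ge\ell_0-\varepsilon$.

Now let $\theta_k\equiv0$. All indices $k\ge k_0$ are then $\eta$-good, so $F(x_k)$ decreases to a limit $\ell_\infty$ with $|\ell_\infty-\ell_0|\le\varepsilon$. By (21), $\sum_km_k^2<\infty$. By (15), $\sigma_k\to0$ and $0<\delta_k\to0$ for $k\geq k_0$.

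By (16), $\sigma_{k+1}\ge\sigma_k(1-C\delta_k-Cm_k^2)$. If $\sum_k\delta_k$ were finite, $\sigma_k$ would therefore stay bounded away from zero. So $\varphi_k\to\infty$ with increments tending to zero, and every angle is a cluster point of $(\varphi_k)$ modulo $2\pi$. By (19), the cluster set of $(x_k)$ is $\xi_{\ell_\infty}(\mathbb R)=\{F=\ell_\infty\}$. ∎

## 5 An Example from Logistic Regression

We return to problem (1). Since
$$\log\cosh X=\tfrac12\log(1+\exp(2X))+\tfrac12\log(1+\exp(-2X))-\log2,$$
the function $f$ is, up to a constant, a regularized logistic loss with two samples. Its Hessian is $\operatorname{diag}(1+\operatorname{sech}^2X,\,1)$, and $\max|(\operatorname{sech}^2)'|=4/(3\sqrt3)$. Assumptions 1 and 2 therefore hold with $\mu=1$, any $L\ge2$ and any $L_H\ge4/(3\sqrt3)$. Moreover,
$$F(X,Y)=\Phi(X)+\big(Y-\tfrac12X\big)^2,\qquad\Phi(X)=\tfrac34X^2+\log\cosh X,$$
so $x_*=0$ and $\min F=0$.

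**Lemma 5.1.** *For problem (1), $T(\ell)>0$ for every $\ell>0$.*

*Proof.* Write $\xi_\ell(\varphi)=(X(\varphi),Y(\varphi))$ and $S(\varphi)=\operatorname{sech}^2X(\varphi)$. The integrand of the twist is
$$-\frac{S(\varphi)\sin\varphi\cos\varphi}{1+S(\varphi)\sin^2\varphi}.$$
It has period $\pi$ because $F$ is even. Pairing $\varphi$ with $-\varphi$ gives
$$T(\ell)=2\int_0^{\pi/2}\sin\varphi\cos\varphi\left(\frac{S(-\varphi)}{1+S(-\varphi)\sin^2\varphi}-\frac{S(\varphi)}{1+S(\varphi)\sin^2\varphi}\right)d\varphi .$$
It suffices to show that $|X(\varphi)|>|X(-\varphi)|$ for $0<\varphi<\pi/2$.

Whenever $\sin\varphi\ne0$, the point $\xi_\ell(\varphi)$ satisfies
$$\cot\varphi=\frac{\partial_XF}{\partial_YF}=\frac{\Phi'(X)}{2Y-X}-\frac12 .$$
Since $|2Y-X|=2\sqrt{\ell-\Phi(X)}$, it follows that
$$\Big|\cot\varphi+\frac12\Big|=\frac{\Phi'(|X|)}{2\sqrt{\ell-\Phi(|X|)}} .$$
The right side is strictly increasing in $|X|$. For $0<\varphi<\pi/2$, the left side is strictly larger at $\varphi$ than at $-\varphi$. ∎

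**Proof of Theorem 3.5.** We have $\nabla F=(2X-Y+\tanh X,\ 2Y-X)^\top$, so
$$\det(\nabla F(x_0),x_0)=X_0^2-Y_0^2+Y_0\tanh X_0 .$$
By (4) and Lemma 5.1, condition (3) holds. Apply Theorem 3.3 with $\varepsilon=\ell_0/2$ and $K=0$. Together with (2), it gives
$$\|F'(x_N)\|\ge\sqrt{\ell_0}\qquad\text{whenever}\qquad N\theta^2\le c_* .$$
This proves the lower bound in (ii) and, with the last statement of Theorem 3.3, part (i).

By Theorem 3.1(i), $\|F'(x_N)\|\le2^{-N}\|F'(x_0)\|$ for $N\ge4N_\theta$. Since $N_\theta\le N_1\theta^{-2}$, the upper bound in (ii) follows. ∎

**Proof of Corollary 3.6.** Sufficiency is Theorem 3.1(ii).

Suppose that $\sum_k\theta_k^2<\infty$. Take problem (1) with $x_0=(1,0)$, $L_H=4/(3\sqrt3)$ and $\varepsilon=\ell_0/2$. Choose $K$ with $\sum_{k\ge K}\theta_k^2\le c_*$, and then $L\ge\max\{L_0,2\}$. Theorem 3.3 gives $F(x_N)\ge\ell_0/2$ for all $N$. This settles $n=2$.

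For $n\ge3$, use the smooth part $f(x)+\frac L2\|x'\|^2$ and the penalty $g(x)$, where $(x,x')\in\mathbb R^2\times\mathbb R^{n-2}$, and start at $(x_0,0)$. The best constants of this smooth part are exactly $1$, $L$ and $4/(3\sqrt3)$. By induction, the metrics remain block diagonal and every step lies in the plane $x'=0$. The iterates therefore coincide with those of the planar run. ∎

## 6 Conclusion

The cubic regularized proximal scheme of [15] has a global non-asymptotic super-linear rate for every fixed member of the convex Broyden class except DFP. The delay before this rate sets in has worst-case order $\theta^{-2}$ as the update approaches DFP. At DFP itself, the method can fail on an analytic, strongly convex composite problem in the plane.

The obstruction needs both a non-quadratic $f$ and a non-zero $g$. Our results therefore do not decide whether the cubic regularized DFP method always converges when $g=0$. They also leave open the optimal dependence of $N_\theta$ on $n$ and $M$, and the super-linear rates of the gradient regularized variants with rank-two updates.

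## References

[1] R. H. Byrd, J. Nocedal and Y. Yuan, *Global convergence of a class of quasi-Newton methods on convex problems*, SIAM J. Numer. Anal. 24 (1987), 1171–1190.

[2] R. Fletcher, *A new approach to variable metric algorithms*, Comput. J. 13 (1970), 317–322.

[3] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[4] Q. Jin, R. Jiang and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, Advances in Neural Information Processing Systems, 2024.

[5] J. Kumada, N. Marumo and A. Takeda, *Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[6] J. D. Lee, Y. Sun and M. A. Saunders, *Proximal Newton-type methods for minimizing composite functions*, SIAM J. Optim. 24 (2014), 1420–1443.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006, Chapter 6.

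[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, *On the nonconvergence of the DFP method*, arXiv:2608.21708.

[9] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), 177–205.

[10] M. J. D. Powell, *On the convergence of the variable metric algorithm*, J. Inst. Math. Appl. 7 (1971), 21–36.

[11] M. J. D. Powell, *How bad are the BFGS and DFP methods when the objective function is quadratic?*, Math. Program. 34 (1986), 34–47.

[12] A. Rodomanov, *Global complexity analysis of BFGS*, arXiv:2404.15051.

[13] A. Rodomanov and Y. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim. 31 (2021), 785–811.

[14] A. Rodomanov and Y. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl. 188 (2021), 744–769.

[15] S. Wang, J. Fadili and P. Ochs, *Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems*, arXiv:2410.11676.

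[16] S. Wang, J. Fadili and P. Ochs, *Convergence rates of regularized quasi-Newton methods without strong convexity*, arXiv:2506.00521.
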